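\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Trajectory Complexity of Safely Learning\\ Controlled Stochastic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many trajectories are needed to learn the state densities of a controlled stochastic system in sup-norm when every experiment must be safe. We work in the Sobolev model of Brogat-Motte, Rudi and Bonalli, with state dimension $n$, control parameter dimension $m$ and smoothness $\nu$, and allow $M$ measurements per trajectory. Put $\nu_z=\nu-\frac{m+1}2$ and $\nu_x=\nu-\frac n2$. Certifying all controls that can be reached with safety margin $\mu$, and estimating the densities to accuracy $\eta$ on the whole certified set, takes
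\[
\mu^{-2-\frac{m+1}{\nu_z}}+\eta^{-2-\frac m{\nu_z}-\frac n{\nu_x}}\Bigl(1+\frac{\eta^{-1/\nu_z}}{M}\Bigr)
\]
trajectories in the minimax sense, up to one logarithmic factor. In the original setting, $M=1$ and $\mu=\eta$, our upper and lower bounds match up to a constant. The exponent is then less than half of the one that the earlier analysis yields. No regularity of the safe control set is required, and the lower bounds are realized by diffusions with smooth coefficients.
\end{abstract}

\section{Introduction}

We study the cost of identifying a controlled stochastic system that must stay safe while it is being identified. A typical case is a drone flying in unknown turbulence. A control may be tried only once it is known to be safe, and each flight has to end where the drone can be reset. The expensive resource is the number of flights, whereas recording the state several times during one flight is often cheap.

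Brogat-Motte, Rudi and Bonalli \cite{BRB} formulated this problem for controlled stochastic differential equations (SDEs) with Sobolev densities. Their main theorem gives a method that explores safely and estimates the densities uniformly on the set of controls that it certifies. It comes with no lower bound, and its method uses a single state from each trajectory. The size of the certified set is left open, so the theorem does not rule out that the method stays in its initial set. We address these three points together.

\paragraph{Outline of contributions.}
\begin{itemize}
\item \textbf{Safe learning method.} We separate certification from density estimation. The first stage uses only empirical frequencies and a worst-case kernel confidence bound. The second stage selects controls in order of decreasing safe horizon. This produces a single design that is accurate at all times, although the set of available controls shrinks with time and may have any shape.
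\item \textbf{Safety, coverage and faster rates.} We obtain the safety and accuracy conclusions of \cite[Theorem 5.1]{BRB} with less than the square root of the number of trajectories that its proof requires. In addition, the certified set contains every connected component of the controls with margin $\mu$ that meets the initial set.
\item \textbf{Matching lower bounds.} We show that no adaptive method improves the exponents, for any number of measurements per trajectory, including continuous observation. Dense measurement removes the time dimension from the cost of estimation. It does not remove it from the cost of certification.
\end{itemize}

\section{Background}

We use the model of \cite{BRB}, with time and parameters rescaled to the unit cube.

\paragraph{Controlled SDE.} Let $n,m\ge1$ and let $D\subset[0,1]^m$ be compact. Each $\theta\in D$ indexes a control $u_\theta$, and the state $X_\theta(t)\in\R^n$ solves
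\begin{equation}\label{eq:sde}
dX(t)=b\bigl(X(t),u_\theta(t,X(t))\bigr)\,dt+a\bigl(X(t),u_\theta(t,X(t))\bigr)\,dW(t),\qquad X(0)\sim p_0,
\end{equation}
for $t\in[0,1]$. The triple $(b,a,p_0)$ is unknown. We write $p(\theta,t,\cdot)$ for the density of $X_\theta(t)$, and set $d=m+1$ and $Z=D\times[0,1]\subset\R^d$.

\paragraph{Safe and resetting controls.} Known functions $g,h$ define the safe region $\{g\ge0\}$ and the reset region $\{h\ge0\}$. The safety and reset levels are
\[
s(\theta,t)=\Prob\bigl(g(X_\theta(t))\ge0\bigr),\qquad r(\theta,t)=\Prob\bigl(h(X_\theta(t))\ge0\bigr).
\]
Fix thresholds $\varepsilon,\xi\in(0,1)$. The control--horizon pairs that are feasible with margin $\mu\ge0$ form the set
\[
\cF_\mu=\Bigl\{(\theta,T)\in Z:\ \inf_{t\in[0,T]}s(\theta,t)\ge1-\varepsilon+\mu,\quad r(\theta,T)\ge1-\xi+\mu\Bigr\}.
\]
Given an initial set $\Gamma_0\subset\cF_0$, the \emph{reachable set} $\cR_\mu$ is the union of $\Gamma_0$ and of all connected components of $\cF_\mu$ that meet $\Gamma_0$. For $\Gamma\subset Z$ we put
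\[
\Gamma^\downarrow=\{(\theta,t)\in Z:\ (\theta,T)\in\Gamma\text{ for some }T\ge t\}.
\]

\paragraph{Learning problem.} Let $M\in\{1,2,\dots,\infty\}$. In each round the learner uses its past observations, and possibly randomization, to choose a pair $(\theta,T)\in Z$ and at most $M$ times in $[0,T]$. A new trajectory is run up to time $T$, and its states at the chosen times are revealed. If $M=\infty$, the whole path on $[0,T]$ is revealed. As in \cite{BRB}, each trajectory has an independent initial state and independent noise. The learner finally returns a set $\Gamma$ and estimates $\hat p,\hat s,\hat r$. It \emph{succeeds} with margin $\mu$ and accuracy $\eta$ if
\begin{enumerate}
\item[(S)] every executed pair lies in $\cF_0$, and $\Gamma\subset\cF_0$;
\item[(C)] $\cR_\mu\subset\Gamma$;
\item[(E)] $\|\hat p(z,\cdot)-p(z,\cdot)\|_\infty$, $|\hat s(z)-s(z)|$ and $|\hat r(z)-r(z)|$ are at most $\eta$ for all $z\in\Gamma^\downarrow$.
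\end{enumerate}
Conditions (S) and (E) are the conclusions of \cite[Theorem 5.1]{BRB}. Condition (C) is an additional requirement.

\subsection{Related work}

The closest work is \cite{BRB}, and Section~\ref{sec:theory} compares the rates in detail. The same authors study estimation from randomly drawn controls, without safety constraints, in \cite{BBR}.

Growing a safe set through kernel confidence bounds goes back to Sui et al.\ \cite{Sui}. Prajapat et al.\ \cite{Prajapat} prove coverage in continuous domains by a connectedness argument, which we reuse; see also \cite{Vignola}. For a constraint in $H^\nu(\R^d)$, their sample bound requires $\nu>d$ and has order $\mu^{-2\nu/(\nu-d)}$. Our first stage has exponent $2\nu/(\nu-d/2)$ for all $\nu>d/2$. Its confidence bound comes from optimal recovery under bounded noise \cite{MR,Maddalena}, and its iteration count is a variant of the eluder dimension \cite{RVR}.

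Our second stage builds on greedy kernel designs that ignore the responses \cite{SH,Vakili}, and on the log-determinant argument of \cite{Srinivas}. The sharp order of this determinant for Mat\'ern kernels is due to Janz, Akhavan and Tsybakov \cite{Janz}; we include a short proof of the case that we need. These works concern queries at single points, whereas a trajectory is informative along a whole segment $\{\theta\}\times[0,T]$.

For $M=1$, our estimation exponent has the form familiar from conditional density estimation with anisotropic H\"older smoothness and a regular random design \cite{Bertin}. Transitions between sparse and dense measurement are known for mean functions in functional data analysis \cite{CaiYuan,Berger}. Our lower bounds use bump functions and change of measure as in \cite{Scarlett,CaiScarlett}, together with the mixture method \cite{Ingster}. The additional step is to realize the bumps by SDEs whose entire path carries, up to a constant, no more information than one well-timed measurement.

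To our knowledge, the minimax number of trajectories for the problem of \cite{BRB} was not known for any $M$.

\section{Assumptions}

The assumptions are those of \cite{BRB}, with the norm bounds made explicit.

\begin{assumption}[Initial safe controls]\label{as:safe}
The learner is given $S_0\subset Z$ on which $s\ge1-\varepsilon$.
\end{assumption}

\begin{assumption}[Initial resetting controls]\label{as:reset}
The learner is given $R_0\subset Z$ on which $r\ge1-\xi$. At least one $(\theta,T)\in R_0$ satisfies $\{\theta\}\times[0,T]\subset S_0$.
\end{assumption}

The last condition provides a first experiment. It is also needed to initialize the method of \cite{BRB}.

\begin{assumption}[Smoothness of system dynamics]\label{as:smooth}
The learner is given $\nu>\frac12\max(n,m+1)$ and $B\ge1$ such that $p,s,r$ have extensions satisfying
\[
\|p\|_{H^\nu(\R^{d+n})},\quad \sup_{x\in\R^n}\|p(\cdot,x)\|_{H^\nu(\R^d)},\quad \sup_{z\in Z}\|p(z,\cdot)\|_{H^\nu(\R^n)},\quad \|s\|_{H^\nu(\R^d)},\quad \|r\|_{H^\nu(\R^d)}\ \le B .
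\]
\end{assumption}

Known bounds on the norms of $s$ and $r$ are required in \cite[Remark 1]{BRB} as well. The proof there takes the safe and reset regions to have finite volume. In that case Minkowski's inequality bounds the last two norms by the second one times these volumes. Our upper bound needs neither finite volumes nor the first norm, while our hard instances satisfy all of these conditions. Throughout,
\[
\nu_z=\nu-\frac{m+1}2>0,\qquad \nu_x=\nu-\frac n2>0,\qquad \alpha=\tfrac12\min(1,\nu_z,\nu_x).
\]

\section{Proposed method}\label{sec:method}

The method first builds the certified set (Section~\ref{sec:sampling}) and then estimates the system on it from one batch of new trajectories (Section~\ref{sec:estimation}). Let $\cG=H^\nu(\R^d)$. Its reproducing kernel $\mathsf k$ is a translation-invariant Mat\'ern kernel. The constants $c_1,c_2,c_3$ are fixed in Appendix~\ref{app:proofs}.

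\subsection{Initialization}

Let $\Gamma_0$ be the closure of $\{(\theta,T)\in R_0:\{\theta\}\times[0,T]\subset S_0\}$. Since $s$ and $r$ are continuous, $\Gamma_0\subset\cF_0$. Set
\[
\tau=\frac{\mu}{8Bc_1},\qquad Q_1=\bigl\lceil\tau^{-2}\log(8J_1/\delta)\bigr\rceil,
\]
where $\delta$ is the failure probability and $J_1=\lceil C\tau^{-d/\nu_z}\rceil$ is the bound of Lemma~\ref{lem:count}.

\subsection{Safe sampling}\label{sec:sampling}

\paragraph{Model update.} After $j\ge0$ iterations we hold points $z_1,\dots,z_j\in Z$ and empirical frequencies $\bar s_i,\bar r_i$ at these points. Let $\hat s_j$ be the element of $\cG$ of least norm with $|\hat s_j(z_i)-\bar s_i|\le\tau$ for $i\le j$, and define $\hat r_j$ in the same way. The uncertainty at $z$ is
\[
\omega_j(z)=\max\bigl\{f(z):\ \|f\|_\cG\le1,\ |f(z_i)|\le\tau\text{ for }i\le j\bigr\}.
\]
By the representer theorem, these are finite-dimensional convex programs.

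\paragraph{Feasibility criteria.} The certified set is
\[
\Gamma_j=\Gamma_0\cup\Bigl\{(\theta,T)\in Z:\ \min_{t\in[0,T]}(\hat s_j-2B\omega_j)(\theta,t)\ge1-\varepsilon,\quad(\hat r_j-2B\omega_j)(\theta,T)\ge1-\xi\Bigr\}.
\]

\paragraph{Sampling and stopping rules.} Let $(\theta,t)$ maximize $\omega_j$ on $\Gamma_j^\downarrow$. If $\omega_j(\theta,t)<c_1\tau$, stop and set $\Gamma=\Gamma_j$. Otherwise set $z_{j+1}=(\theta,t)$, choose $T\ge t$ with $(\theta,T)\in\Gamma_j$, and run $(\theta,T)$ for $Q_1$ rounds, measuring at time $t$. Let $\bar s_{j+1}$ and $\bar r_{j+1}$ be the fractions of these states in the safe and reset regions. Since $c_1>1$, the points $z_i$ are distinct, so the constraints defining $\hat s_j$ and $\hat r_j$ can always be met.

\subsection{System estimation}\label{sec:estimation}

Set $q=\lceil\nu\rceil$ and
\[
\lambda=\frac\eta{c_2B},\qquad \Delta=\lambda^{1/\nu_z},\qquad \ell=\lambda^{1/\nu_x},\qquad \iota=\lambda^{1/\alpha},\qquad Q_2=\Bigl\lceil c_3\lambda^{-2}\ell^{-n}\log\frac1{\lambda\delta}\Bigr\rceil .
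\]

\paragraph{Choice of controls.} Put $\phi(\theta)=\mathsf k((\theta,0),\cdot)$. Given $\theta_1,\dots,\theta_j$, let $w^j(\theta)\in\R^j$ be the minimizer in
\begin{equation}\label{eq:sigma}
\sigma_j^2(\theta)=\min_{w\in\R^j}\ \Bigl\|\phi(\theta)-\sum_{i\le j}w_i\phi(\theta_i)\Bigr\|_\cG^2+\lambda^2|w|^2 .
\end{equation}
These are the weights and the predictive variance of kernel ridge regression in $\theta$ alone. Starting from $j=0$, choose the uncertain pair with the \emph{longest horizon},
\begin{equation}\label{eq:longest}
(\theta_{j+1},T_{j+1})\in\arg\max\bigl\{T:\ (\theta,T)\in\Gamma,\ \sigma_j(\theta)\ge\lambda\bigr\},
\end{equation}
until no such pair is left. Let $J_2$ be the number of chosen pairs and $j(t)=\#\{i:T_i\ge t\}$.

\paragraph{Choice of measurement times.} With $i_*=\lceil\log_2(1/\iota)\rceil$, let
\[
\cT=[0,1]\cap\bigl(\Delta\Z\cup\{k2^{-i}\Delta:\ 1\le k\le q,\ 1\le i\le i_*\}\bigr).
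\]
To each $t\in[0,1]$ we attach nodes $\cT(t)\subset\cT\cap[0,t]$. Only earlier times are used, since later ones may be unsafe.
\begin{itemize}
\item If $t\ge q\Delta$, the nodes are the $q$ largest multiples of $\Delta$ in $[0,t]$.
\item If $q2^{-i}\Delta\le t<q2^{1-i}\Delta$ with $1\le i\le i_*$, they are $k2^{-i}\Delta$ for $1\le k\le q$.
\item Otherwise the only node is $0$.
\end{itemize}
Let $L_{t'}(t)$, $t'\in\cT(t)$, be the Lagrange basis polynomials of these nodes, evaluated at $t$.

Split $\cT$ into at most $1+|\cT|/M$ groups of at most $M$ times. For each group and each $i\le J_2$, run $(\theta_i,T_i)$ for $Q_2$ rounds, measuring at the times of the group that lie in $[0,T_i]$. For each fixed $t'\in\cT$ this gives independent states $X_{i,k}(t')$, indexed by the $i$ with $T_i\ge t'$ and by $k\le Q_2$.

\paragraph{Estimators.} For $t'\in\cT$, intersect $\{\theta:(\theta,t')\in\Gamma^\downarrow\}$ with the cubes of a grid of mesh $\iota$, and choose one representative in each nonempty piece. Let $[\theta]_{t'}$ be the representative of $\theta$, and let $[x]$ be a point of $\iota\Z^n$ nearest to $x$. For $(\theta,t)\in\Gamma^\downarrow$ and $\varphi:\R^n\to\R$, define
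\[
\hat E_{\theta,t}[\varphi]=\sum_{t'\in\cT(t)}L_{t'}(t)\sum_{i\le j(t')}w_i^{j(t')}([\theta]_{t'})\ \frac1{Q_2}\sum_{k=1}^{Q_2}\varphi\bigl(X_{i,k}(t')\bigr).
\]
Let $\rho$ be a Schwartz function whose Fourier transform is radial, takes values in $[0,1]$, equals $1$ on the unit ball and vanishes outside the ball of radius $2$. With $\rho_\ell=\ell^{-n}\rho(\cdot/\ell)$, the output is
\[
\hat p(\theta,t,x)=\hat E_{\theta,t}\bigl[\rho_\ell([x]-\cdot)\bigr],\qquad \hat s(\theta,t)=\hat E_{\theta,t}[\one_{g\ge0}],\qquad \hat r(\theta,t)=\hat E_{\theta,t}[\one_{h\ge0}].
\]

\section{Optimal safety and estimation guarantees for Sobolev dynamics}\label{sec:theory}

The costs of certification and of estimation are governed by
\[
\mathsf S(\mu)=\mu^{-2-\frac{m+1}{\nu_z}},\qquad
\mathsf E_M(\eta)=\eta^{-2-\frac m{\nu_z}-\frac n{\nu_x}}\Bigl(1+\frac{\eta^{-1/\nu_z}}M\Bigr).
\]
Both theorems below are proved in Appendix~\ref{app:proofs}.

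\begin{theorem}[Safe learning with coverage]\label{th:upper}
Let Assumptions~\ref{as:safe}--\ref{as:smooth} hold, let $\eta,\mu,\delta\in(0,\frac12]$, and let $1\le M\le\infty$. The method of Section~\ref{sec:method} executes at most $C(\mu^{-(m+1)/\nu_z}+\eta^{-m/\nu_z})$ distinct pairs and uses at most
\[
C\Bigl(\mathsf S(\mu)\log\frac1{\mu\delta}+\mathsf E_M(\eta)\log\frac1{\eta\delta}\Bigr)
\]
trajectories, where $C$ depends only on $n,m,\nu,B$. With probability at least $1-\delta$:
\begin{itemize}
\item \textbf{(Safety):} every executed pair lies in $\cF_0$, and $\Gamma\subset\cF_0$.
\item \textbf{(Coverage):} $\cR_\mu\subset\Gamma$.
\item \textbf{(Estimation):} for all $z\in\Gamma^\downarrow$,
\[
\|\hat p(z,\cdot)-p(z,\cdot)\|_\infty\le\eta,\qquad|\hat s(z)-s(z)|\le\eta,\qquad|\hat r(z)-r(z)|\le\eta .
\]
\end{itemize}
\end{theorem}

An \emph{instance} consists of a system \eqref{eq:sde} and data $D,g,h,S_0,R_0$ that satisfy Assumptions~\ref{as:safe}--\ref{as:smooth}. Let $\cN^*$ be the least $\cN$ for which some learner, using at most $\cN$ trajectories, succeeds with probability at least $1-\delta$ on every instance.

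\begin{theorem}[Lower bounds]\label{th:lower}
There are $B_0,c>0$, depending only on $n,m,\nu,\varepsilon,\xi$, such that the following hold for $B\ge B_0$, $\eta,\mu\le c$, $\delta\le\frac18$ and $1\le M\le\infty$.
\begin{itemize}
\item \textbf{(Estimation):} $\cN^*\ge c\,\mathsf E_M(\eta)\log\frac1{\eta\delta}$. This holds already for $D=[0,1]^m$ and $\Gamma_0=Z$.
\item \textbf{(Certification):} $\cN^*\ge c\,\mathsf S(\mu)\log\frac1\delta$, even if \textup{(E)} is not required. If $\nu\ge m+3$, this holds already for $D=[0,1]^m$ and a single initial pair.
\end{itemize}
\end{theorem}

\paragraph{Sharpness.} The two theorems always agree up to one logarithm, and they agree up to a constant whenever $\delta\le\mu$. Now take $\mu=\eta$. Then $\mathsf S(\eta)\le\mathsf E_M(\eta)$ if $M\le\eta^{-n/\nu_x}$ or if $(n-1)\nu\ge nm/2$. In these cases the bounds agree up to a constant for all $\delta\le\frac18$. In particular,
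\begin{align*}
\cN^*&\asymp\eta^{-2-\frac{m+1}{\nu_z}-\frac n{\nu_x}}\log\frac1{\eta\delta}&&\text{if }M=1,\\
\cN^*&\asymp\eta^{-2-\frac{m}{\nu_z}-\frac n{\nu_x}}\log\frac1{\eta\delta}&&\text{if }M\ge\eta^{-1/\nu_z},\ n\ge2,\ \nu\ge m .
\end{align*}
Here safe learning costs only a constant factor more than learning with every control known to be safe. If instead $(n-1)\nu<nm/2$ and $M=\infty$, certification is polynomially more expensive than estimation. This case includes every scalar state, $n=1$.

\paragraph{Comparison with \cite{BRB}.} That method has $M=1$ and runs $N$ iterations of $Q\gtrsim N^{(2\nu+n)/(2\nu-n)}$ trajectories each, so that $NQ\gtrsim N^{2+n/\nu_x}$. Up to an arbitrarily small loss, its theorem states $N\lesssim\eta^{-2-d/\nu}$. This exponent comes from the information gain of the Mat\'ern kernel with parameter $\nu$, whose space is $H^{\nu+d/2}(\R^d)$. The space $H^\nu(\R^d)$ of Assumption~\ref{as:smooth} has Mat\'ern parameter $\nu_z$, for which the same proof gives $N\lesssim\eta^{-2-d/\nu_z}$. The table lists the exponents of $1/\eta$ in the number of trajectories, with $\mu=\eta$.

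\begin{center}
\begin{tabular}{llc}
\toprule
 & Exponent & $n=m=2,\ \nu=5$\\
\midrule
\cite{BRB}, as stated & $(2+d/\nu)(2+n/\nu_x)$ & $6.50$\\
\cite{BRB}, with parameter $\nu_z$ & $(2+d/\nu_z)(2+n/\nu_x)$ & $7.14$\\
Minimax, $M=1$ & $2+d/\nu_z+n/\nu_x$ & $3.36$\\
Minimax, $M\ge\eta^{-1/\nu_z}$ & $2+m/\nu_z+\max(n/\nu_x,1/\nu_z)$ & $3.07$\\
\bottomrule
\end{tabular}
\end{center}

The third row is always less than half of the second. It is smaller than the first whenever $\nu\ge m+1$. For $\nu$ near $d/2$, the first row cannot hold with constants uniform over instances: at $n=m=1$ and $\nu=1.1$ it equals $14$, while Theorem~\ref{th:lower} requires more than $23$. For $\nu\ge n+m+1$, the choices $N\asymp\eta^{-3}$ and $Q\asymp N^3$ quoted in \cite{BRB} amount to $\eta^{-12}$ trajectories. Theorem~\ref{th:upper} needs $o(\eta^{-4})$.

\section{Conclusion}

We have found the minimax exponents of safe learning of controlled Sobolev dynamics, jointly in the accuracy, the safety margin and the number of measurements per trajectory. The method that attains them also certifies the whole reachable set. For fixed $\delta$, a factor $\log(1/\mu)$ remains open in the certification term, and for $\nu<m+3$ the lower bound on that term uses a finite set $D$. The model constrains densities rather than coefficients, and the coefficients of our hard instances depend on the target accuracy. Faster rates may therefore hold under uniform ellipticity and uniform coefficient bounds. Our results count trajectories; we have not studied running time or numerical performance.

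\appendix
\section{Proofs}\label{app:proofs}

\subsection{Notations and standard facts}

We write $\tilde f(\zeta)=\int f(x)e^{-i\zeta\cdot x}dx$ and $\|f\|_{H^\nu}^2=\int(1+|\zeta|^2)^\nu|\tilde f|^2$. Sobolev functions are identified with their continuous representatives. Let $\cP$ be the space of polynomials in $d$ variables of degree less than $q=\lceil\nu\rceil$, let $K=\dim\cP$, and let $\|f\|_I=\sup_I|f|$. Up to Section~\ref{app:upper}, the constants $c,C$ depend only on $n,m,\nu$, and $C_B$ may also depend on $B$.

We use three standard facts.
\begin{itemize}
\item \emph{Sobolev embedding.} The unit balls of $H^\nu(\R^d)$ and $H^\nu(\R^n)$ are uniformly bounded and uniformly $\alpha$-H\"older.
\item \emph{Brunn's theorem.} Among parallel hyperplane sections of a symmetric convex body, the central one has the largest volume.
\item \emph{Remez inequality} \cite{BG}. If $I\subset\R^d$ is a convex body, $E\subset I$ has positive measure and $\deg P\le q$, then $\|P\|_I\le(4d|I|/|E|)^q\|P\|_E$.
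\end{itemize}
The next lemma is also standard.

\begin{lemma}[Local approximation]\label{lem:approx}
\textup{(i)} For $f\in H^\nu(\R^n)$ and $\ell>0$, we have $\|f-\rho_\ell*f\|_\infty\le C\ell^{\nu_x}\|f\|_{H^\nu}$.

\textup{(ii)} There is $c_0=c_0(m,\nu)$ such that every cube $I\subset\R^d$ of side $\Delta>0$ admits a linear map $\Pi_I:\cG\to\cP$ with $\|f-\Pi_If\|_I\le c_0\Delta^{\nu_z}\|f\|_\cG$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\int_{|\zeta|\ge1/\ell}|\tilde f|\le C\ell^{\nu_x}\|f\|_{H^\nu}$, which gives (i). For (ii), let $f_\Delta$ be the same smoothing in dimension $d$ at scale $\Delta$, so that $\|f-f_\Delta\|_\infty\le C\Delta^{\nu_z}\|f\|_\cG$. The derivatives of $f_\Delta$ of order $q$ are bounded by $\int_{|\zeta|\le2/\Delta}|\zeta|^q|\tilde f|\le C\Delta^{\nu_z-q}\|f\|_\cG$. Take for $\Pi_If$ the Taylor polynomial of $f_\Delta$ of degree $q-1$ at the center of $I$.
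\end{proof}

We fix $c_1=c_0+2K(1+c_0)$.

\subsection{Organization of the proofs}
\begin{enumerate}
\item \textbf{Sample complexity of safe sampling (Section~\ref{app:count}).} The first stage stops after $O(\tau^{-d/\nu_z})$ iterations, whatever the data.
\item \textbf{Safety, reset and coverage (Section~\ref{app:safety}).} The confidence intervals are valid, which gives (S) and (C).
\item \textbf{Learning rates (Section~\ref{app:rates}).} The second stage gives (E).
\item \textbf{Upper bound (Section~\ref{app:upper}).} These results combine into Theorem~\ref{th:upper}.
\item \textbf{Lower bounds (Sections~\ref{app:hard}--\ref{app:lowS}).} One family of diffusions yields both parts of Theorem~\ref{th:lower}.
\end{enumerate}

\subsection{Proof of the sample complexity of safe sampling}\label{app:count}

\begin{lemma}[Number of iterations]\label{lem:count}
Let $\tau\in(0,1]$. Let $z_1,\dots,z_J\in[0,1]^d$ and let $f_1,\dots,f_J$ lie in the unit ball of $\cG$. Suppose that $f_j(z_j)\ge c_1\tau$ and $|f_j(z_i)|\le\tau$ for all $i<j$. Then $J\le C\tau^{-d/\nu_z}$. In particular, the first stage makes at most $J_1$ iterations.
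\end{lemma}

\begin{proof}
In this proof $\Delta=\tau^{1/\nu_z}$. Tile $\R^d$ by half-open cubes of side $\Delta$, called cells. For each $k\ge1$, group the cells into cubes of side $2^k\Delta$, called $k$-blocks. Let $I_j$ be the cell containing $z_j$. The \emph{level} of $j$ is the least integer $k\ge1$ with
\[
\|f_j\|_{I_j}\le2^{k(\nu_z+1)}\tau .
\]
Since $\|f_j\|_\infty\le C$, every level that occurs satisfies $2^k\Delta\le C$. For such $k$, at most $C(2^k\Delta)^{-d}$ of the $k$-blocks meet $[0,1]^d$.

\emph{Step 1: a cell contains at most $Ck$ points of level $k$.} Let $j_1<\dots<j_N$ be the indices of level $k$ whose points lie in a cell $I$. Put $u=(1+c_0)\tau$ and, for $0\le i\le N$,
\[
\cB_i=\bigl\{P\in\cP:\ \|P\|_I\le2^{k(\nu_z+1)}u,\quad|P(z_{j_{i'}})|\le u\text{ for }1\le i'\le i\bigr\}.
\]
These are symmetric convex bodies. By Lemma~\ref{lem:approx}, the polynomial $P_i=\Pi_If_{j_i}$ lies in $\cB_{i-1}$, and $P_i(z_{j_i})\ge(c_1-c_0)\tau=2Ku$.

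Let $A(y)$ be the volume of the section $\{P\in\cB_{i-1}:P(z_{j_i})=y\}$, normalized so that $\operatorname{vol}\cB_{i-1}=\int A$. Brunn's theorem gives $\operatorname{vol}\cB_i\le2uA(0)$. The body $\cB_{i-1}$ contains the two cones over its central section with apexes $\pm P_i$, so $\operatorname{vol}\cB_{i-1}\ge2\cdot2KuA(0)/K=4uA(0)$. Each step therefore divides the volume by at least $2$. On the other hand, $\cB_N\supset2^{-k(\nu_z+1)}\cB_0$. Hence $N\le K(\nu_z+1)k$.

\emph{Step 2: in a $k$-block, the points of level $k$ occupy at most $C2^{kd-k/q}$ cells.} The block has $2^{kd}$ cells, so we may assume that $k$ exceeds a large constant. Let $j$ be the last index of level $k$ whose point lies in the block $I'$, and put $P=\Pi_{I'}f_j$. By minimality of the level,
\[
\|P\|_{I'}\ge2^{(k-1)(\nu_z+1)}\tau-c_02^{k\nu_z}\tau\ge c\,2^{k(\nu_z+1)}\tau .
\]
At each $z_i\in I'$ with $i<j$ we thus have $|P(z_i)|\le(1+c_0)2^{k\nu_z}\tau\le C2^{-k}\|P\|_{I'}$. Equivalence of norms on $\cP$ and scaling give $|\nabla P|\le C(2^k\Delta)^{-1}\|P\|_{I'}$ on $I'$. It follows that $|P|\le C2^{-k}\|P\|_{I'}$ on the union $E$ of the cells containing these points. The Remez inequality gives $|E|\le C2^{-k/q}|I'|$. Adding the cell $I_j$ proves the claim.

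The two steps give
\[
J\le C\sum_{k\ge1}(2^k\Delta)^{-d}\,2^{kd-k/q}\,k\le C\Delta^{-d}.
\]
For the last assertion, take for $f_j$ a maximizer in the definition of $\omega_{j-1}(z_j)$.
\end{proof}

\subsection{Proof of safety, reset and coverage guarantees}\label{app:safety}

\begin{lemma}[Validity of confidence intervals]\label{lem:conf}
With probability at least $1-\delta/2$, at every iteration $j$ we have $|\hat s_j-s|\le2B\omega_j$ and $|\hat r_j-r|\le2B\omega_j$ on $Z$.
\end{lemma}

\begin{proof}
Conditionally on the past, Hoeffding's inequality bounds the probability of $|\bar s_i-s(z_i)|>\tau$ by $2e^{-2Q_1\tau^2}\le\delta/(4J_1)$, and likewise for $r$. By Lemma~\ref{lem:count}, with probability at least $1-\delta/2$ none of these events occurs. Then $s$ satisfies the constraints defining $\hat s_j$, so $\|\hat s_j\|_\cG\le B$. The functions $\pm(\hat s_j-s)/(2B)$ have norm at most $1$ and are bounded by $\tau$ at $z_1,\dots,z_j$. They are therefore at most $\omega_j$. The argument for $r$ is the same.
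\end{proof}

\begin{lemma}[Safety and coverage]\label{lem:cover}
Every $\Gamma_j$ is compact. On the event of Lemma~\ref{lem:conf}, $\Gamma_j\subset\cF_0$ for all $j$, and $\cR_\mu\subset\Gamma$.
\end{lemma}

\begin{proof}
The function $\omega_j$ is a supremum of uniformly H\"older functions, so it is continuous. The two lower confidence bounds defining $\Gamma_j$ are then continuous in $(\theta,T)$, and $\Gamma_j$ is compact. By Lemma~\ref{lem:conf} they do not exceed the true levels, so $\Gamma_j\subset\cF_0$.

Let $j$ be the final index. On $\Gamma^\downarrow$ we have $4B\omega_j<4Bc_1\tau=\mu/2$, and hence
\[
\hat s_j-2B\omega_j\ge s-\mu/2,\qquad\hat r_j-2B\omega_j\ge r-\mu/2 .
\]
At a point of $\Gamma\cap\cF_\mu$, both inequalities defining $\Gamma_j$ therefore hold with slack $\mu/2$. By continuity they hold on a neighborhood of this point in $Z$. So $\Gamma\cap\cF_\mu$ is open and closed in $\cF_\mu$, and it contains every component of $\cF_\mu$ that it meets. Since $\Gamma_0\subset\Gamma$, the claim follows.
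\end{proof}

\subsection{Proof of learning rates on the certified set}\label{app:rates}

In this section $\Gamma\subset Z$ is any fixed compact set, and $\lambda,\Delta,\ell,\iota$ are as in Section~\ref{sec:estimation}.

\begin{lemma}[One design for all times]\label{lem:design}
Rule \eqref{eq:longest} stops after $J_2\le C\lambda^{-m/\nu_z}$ steps, and $T_1\ge T_2\ge\cdots$. For all $(\theta,t)\in\Gamma^\downarrow$ and $f\in\cG$, the weights $w=w^{j(t)}(\theta)$ satisfy
\[
|w|\le1,\qquad\Bigl|f(\theta,t)-\sum_{i\le j(t)}w_if(\theta_i,t)\Bigr|\le\lambda\|f\|_\cG .
\]
\end{lemma}

\begin{proof}
\emph{Size.} Let $\mathbf K$ be the Gram matrix of $\phi(\theta_1),\dots,\phi(\theta_J)$ after $J$ steps, with eigenvalues $\varsigma_1\ge\varsigma_2\ge\cdots$. Taking Schur complements gives
\begin{equation}\label{eq:det}
\det(\mathrm{Id}+\lambda^{-2}\mathbf K)=\prod_{j\le J}\bigl(1+\lambda^{-2}\sigma_{j-1}^2(\theta_j)\bigr)\ge2^J .
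\end{equation}
For an integer $N\ge1$, cover $[0,1]^m\times\{0\}$ by $N^m$ cubes $I$ of side $1/N$. For each cube, the functionals $f\mapsto(\Pi_If)(\theta,0)$ span a space of dimension at most $K$. By Lemma~\ref{lem:approx}, all the vectors $\phi(\theta)$ thus lie within $c_0N^{-\nu_z}$ of one subspace of dimension at most $KN^m$. Hence $\sum_{i>KN^m}\varsigma_i\le c_0^2JN^{-2\nu_z}$, and $\varsigma_i\le CJN^{-m-2\nu_z}$ for $i\ge2KN^m$. Together with $\varsigma_1\le CJ$, this gives $\varsigma_i\le CJi^{-\beta}$ with $\beta=1+2\nu_z/m>1$. By \eqref{eq:det},
\[
J\log2\le\int_0^\infty\log\bigl(1+CJ\lambda^{-2}y^{-\beta}\bigr)\,dy\le C(J\lambda^{-2})^{1/\beta}.
\]
Therefore $J\le C\lambda^{-2/(\beta-1)}=C\lambda^{-m/\nu_z}$.

\emph{Accuracy.} The functions $\sigma_j$ are continuous and nonincreasing in $j$. The candidate sets in \eqref{eq:longest} are therefore compact and nested, so the $T_i$ are nonincreasing. Let $(\theta,T)\in\Gamma$ and $t\le T$. If $\sigma_{j(t)}(\theta)\ge\lambda$, then $(\theta,T)$ is a candidate at step $j(t)+1$. This forces $T_{j(t)+1}\ge t$, contrary to the definition of $j(t)$. So $\sigma_{j(t)}(\theta)<\lambda$, and both terms in \eqref{eq:sigma} are less than $\lambda^2$. The second term gives $|w|\le1$. For the error bound, apply the reproducing property and Cauchy--Schwarz to $f(\cdot,\cdot+t)$, which has the same norm as $f$.
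\end{proof}

\begin{lemma}[Extrapolation in time]\label{lem:time}
We have $|\cT|\le C\lambda^{-1/\nu_z}$. For all $(\theta,t)\in Z$ and $f\in\cG$,
\[
\sum_{t'\in\cT(t)}|L_{t'}(t)|\le C,\qquad\Bigl|f(\theta,t)-\sum_{t'\in\cT(t)}L_{t'}(t)f(\theta,t')\Bigr|\le C\lambda\|f\|_\cG .
\]
\end{lemma}

\begin{proof}
First, $|\cT|\le1+1/\Delta+qi_*\le C\lambda^{-1/\nu_z}$. In the first two cases of the definition of $\cT(t)$, there are $q$ equally spaced nodes, and $t$ is within $2q$ spacings of each. This bounds the weights. The point $(\theta,t)$ and the points $(\theta,t')$ lie in a cube $I$ of side $q\Delta$. The rule is exact for $\Pi_If$, so its error is at most $C(q\Delta)^{\nu_z}\|f\|_\cG\le C\lambda\|f\|_\cG$. In the third case $t\le q\iota$, and H\"older continuity bounds the error by $C\iota^\alpha\|f\|_\cG=C\lambda\|f\|_\cG$.
\end{proof}

\begin{lemma}[Uniform estimation]\label{lem:est}
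If $c_2=c_2(n,m,\nu)$ and $c_3=c_3(n,m,\nu,B)$ are large enough, then \textup{(E)} holds with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
\emph{Bias.} For $f\in\cG$, let
\[
\mathcal Af(\theta,t)=\sum_{t'\in\cT(t)}L_{t'}(t)\sum_{i\le j(t')}w_i^{j(t')}([\theta]_{t'})f(\theta_i,t').
\]
We have $([\theta]_{t'},t')\in\Gamma^\downarrow$ and $|f([\theta]_{t'},t')-f(\theta,t')|\le C\lambda\|f\|_\cG$. Lemmas~\ref{lem:design} and~\ref{lem:time} then give $|\mathcal Af-f|\le C\lambda\|f\|_\cG$ on $\Gamma^\downarrow$. Now $\E\hat s=\mathcal As$, $\E\hat r=\mathcal Ar$, and
\[
\E\hat p(z,x)=\int\rho_\ell([x]-y)\,\mathcal A[p(\cdot,y)](z)\,dy .
\]
The last expression is within $CB\lambda\|\rho\|_{L^1}$ of $(\rho_\ell*p(z,\cdot))([x])$. By Lemma~\ref{lem:approx}(i) and H\"older continuity, this is in turn within $CB\lambda$ of $p(z,x)$. All three biases are thus at most $CB\lambda$.

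\emph{Fluctuations.} Fix $t'\in\cT$ and one representative $[\theta]_{t'}$, with weights $w$. For $x\in\iota\Z^n$, put
\[
Y_x=\sum_{i\le j(t')}\sum_{k\le Q_2}\frac{w_i}{Q_2}\Bigl(\rho_\ell(x-X_{i,k}(t'))-\E\rho_\ell(x-X_{i,k}(t'))\Bigr),\qquad v_x=\E Y_x^2 .
\]
The summands are independent. Let $v=C_B\ell^{-n}/Q_2$ with $C_B$ large. Since $|w|\le1$ and $p\le CB$, each summand is bounded by $v$, and $v_x\le v$. Since $\iota\le\ell$ and $\rho$ decays rapidly, $\sum_x\rho_\ell(x-y)^2\le C\ell^{-n}\iota^{-n}$ for every $y$. Hence
\[
\sum_{x\in\iota\Z^n}v_x\le C\iota^{-n}v .
\]
This permits a union bound over the infinite lattice, with no tail condition on $p$. Put $u=\lambda/(2v)$. From $e^y\le1+y+y^2$ for $|y|\le1$, and then from convexity of the exponential,
\[
\E\cosh(uY_x)-1\le e^{u^2v_x}-1\le\frac{v_x}v\,e^{\lambda^2/(4v)} .
\]
For large $c_3$ we have $u\lambda\ge2$, and so $\cosh(u\lambda)-1\ge\frac14e^{\lambda^2/(2v)}$. Markov's inequality yields
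\[
\sum_{x\in\iota\Z^n}\Prob(|Y_x|>\lambda)\le C\iota^{-n}e^{-\lambda^2/(4v)} .
\]
By Hoeffding's inequality, the analogous sums for $\one_{g\ge0}$ and $\one_{h\ge0}$ each exceed $\lambda$ in absolute value with probability at most $2e^{-2Q_2\lambda^2}$.

There are at most $C|\cT|\iota^{-m}$ choices of $t'$ and of the representative. Both $|\cT|$ and $1/\iota$ are polynomially bounded in $1/\lambda$, while $\lambda^2/v\ge(c_3/C_B)\log\frac1{\lambda\delta}$. For large $c_3$, all these sums are therefore at most $\lambda$ in absolute value, with probability at least $1-\delta/2$. By Lemma~\ref{lem:time}, the three estimators are then within $C\lambda$ of their means. The total error is at most $CB\lambda\le\eta$ once $c_2\ge C$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

The first stage executes pairs from the sets $\Gamma_j$, and the second executes pairs from $\Gamma$. Lemmas~\ref{lem:conf} and~\ref{lem:cover} thus give (S) and (C) with probability at least $1-\delta/2$. Conditionally on the first stage, $\Gamma$ is a fixed compact set, so Lemma~\ref{lem:est} gives (E) with probability at least $1-\delta/2$. At most $J_1+J_2$ distinct pairs are executed. By Lemmas~\ref{lem:count}, \ref{lem:design} and~\ref{lem:time}, the number of trajectories is at most
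\[
J_1Q_1+J_2Q_2\Bigl(1+\frac{|\cT|}M\Bigr)\le C_B\Bigl(\mathsf S(\mu)\log\frac1{\mu\delta}+\mathsf E_M(\eta)\log\frac1{\eta\delta}\Bigr).
\]
This proves the theorem.\qed

\subsection{Construction of hard instances}\label{app:hard}

From now on, constants depend only on $n,m,\nu,\varepsilon,\xi$. Let $\gamma$ be the standard Gaussian density on $\R^n$. Fix $R\ge1$ such that the ball $\mathbb B=\{|x|\le R\}$ has Gaussian mass at least $1-\frac12\min(\varepsilon,\xi)$. Fix $\Psi\in C_c^\infty(\{|x|<2R\})$ with $\Psi(x)=x_1$ on $\mathbb B$. Then $\psi=\partial_1\Psi$ equals $1$ on $\mathbb B$ and has integral zero. Finally, fix a cutoff $\Xi\in C_c^\infty((-1,2)^d)$ equal to $1$ on $[0,1]^d$.

Take $\ell\in(0,1]$, a center $y\in\R^n$ with $|y|\le1$, and a smooth speed $\kappa:[0,1]\to(0,\infty)$. Take $F\in C_c^\infty((-1,2)^d)$ with $F(\cdot,0)=0$. Define
\[
f_F=F(\theta,t)\,\psi\Bigl(\frac{x-y}\ell\Bigr),\qquad p_F=\gamma(x)+f_F,
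\]
\[
v_F=\frac1{p_F}\Bigl[\kappa(t)\bigl(xf_F+\nabla_xf_F\bigr)-\ell\,\partial_tF(\theta,t)\,\Psi\Bigl(\frac{x-y}\ell\Bigr)e_1\Bigr].
\]
We always take $\|F\|_\infty$ below a small constant, so that $p_F\ge\gamma/2$. \emph{System $F$} is
\begin{equation}\label{eq:hard}
dX=\bigl(-\kappa(t)X+v_F(\theta,t,X)\bigr)dt+\sqrt{2\kappa(t)}\,dW,\qquad X(0)\sim\gamma .
\end{equation}
It has the form \eqref{eq:sde} with $u_\theta(t,x)=(\theta,t)$. Its coefficients are smooth and globally Lipschitz in $x$. System $0$ is a time-changed stationary Ornstein--Uhlenbeck process, and it does not depend on $y$.

\begin{lemma}[Prescribed densities]\label{lem:realize}
The state density of system $F$ is $p_F$. If the safe and reset regions lie in $\mathbb B$, the five norms in Assumption~\ref{as:smooth} are at most $C(1+\|F\|_{H^\nu}+\|F\|_\infty\ell^{-\nu_x})$.
\end{lemma}

\begin{proof}
Since $x\gamma+\nabla\gamma=0$,
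\[
\nabla_x\cdot\bigl(\kappa xp_F+\kappa\nabla_xp_F-v_Fp_F\bigr)=\nabla_x\cdot\Bigl(\ell\,\partial_tF\,\Psi\Bigl(\frac{x-y}\ell\Bigr)e_1\Bigr)=\partial_tp_F .
\]
This is the Fokker--Planck equation of \eqref{eq:hard}, and $p_F=\gamma$ at time $0$. For $\varphi\in C_c^\infty$, the function $U(t,x)=\E[\varphi(X(T))\mid X(t)=x]$ solves the backward equation and has bounded spatial derivatives. As $p_F$ has Gaussian tails, integration by parts shows that $\int Up_F\,dx$ is constant in $t$. So $\E\varphi(X(T))=\int\varphi\,p_F(\theta,T,\cdot)$.

For the norms, use the extension $\Xi\gamma+f_F$ of $p_F$, and its integrals over the two regions as extensions of $s$ and $r$. The function $\psi_\ell=\psi((\cdot-y)/\ell)$ has bounded $L^1$, $L^2$ and $L^\infty$ norms, and $\|\psi_\ell\|_{H^\nu}\le C\ell^{-\nu_x}$. This bounds the last four norms. For the first, use
\[
\|F\otimes\psi_\ell\|_{H^\nu}\le C\bigl(\|F\|_{H^\nu}\|\psi_\ell\|_{L^2}+\|F\|_{L^2}\|\psi_\ell\|_{H^\nu}\bigr).\qedhere
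\]
\end{proof}

\paragraph{Bumps.} Given a small amplitude $A>0$, we now let $\Delta=1/\lfloor A^{-1/\nu_z}\rfloor$ and $\Theta=\Delta\Z^m\cap[0,1]^m$. For $\vartheta\in\Theta$ and an integer $0\le j<1/\Delta$, put
\[
O_\vartheta=\vartheta+\Delta(-\tfrac12,\tfrac12)^m,\qquad I_j=(j\Delta,(j+1)\Delta),\qquad t_j=(j+\tfrac34)\Delta .
\]
Fix $\Phi\in C_c^\infty((-\frac12,\frac12)^m\times(\frac12,1))$ with values in $[0,1]$ and equal to $1$ on $[-\frac14,\frac14]^m\times\{\frac34\}$. Define
\[
F_{\vartheta,j}(\theta,t)=A\,\Phi\Bigl(\frac{\theta-\vartheta}\Delta,\frac t\Delta-j\Bigr).
\]
By scaling, $\|F_{\vartheta,j}\|_{H^\nu}\le CA\Delta^{-\nu_z}\le C$. In the next lemma, the speed is chosen so that the state diffuses over a distance of order $\ell$ while the bump is active.

\begin{lemma}[Information in one path]\label{lem:info}
Suppose that $\kappa=\ell^2/\Delta$ on the second half of $I_j$, that $F^0$ vanishes for $t\in I_j$, and that $A^2\log(1/\ell)\le1$. Fix $\theta$. Let $\Lambda$ be the likelihood ratio of the path of system $F^0\pm F_{\vartheta,j}$ with respect to that of system $F^0$, and let $\E_0$ refer to the latter. With $\chi=CA^2\ell^n$,
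\[
\E_0[-\log\Lambda]\le\chi,\qquad\E_0\Lambda^2\le1+\chi .
\]
If $F^0=0$ and $\Lambda,\Lambda'$ correspond to centers with $|y-y'|\ge4R\ell$, then $\E_0[\Lambda\Lambda']=1$.
\end{lemma}

\begin{proof}
The two drifts differ by $v=v_{\pm F_{\vartheta,j}}$. On its support we have $p_{\pm F_{\vartheta,j}}\ge c$ and $\kappa=\ell^2/\Delta$, so $|v|\le CA(\kappa/\ell+\ell/\Delta)\le CA\ell/\Delta$. The process $H_t=v(\theta,t,X(t))/\sqrt{2\kappa(t)}$ therefore satisfies
\[
|H_t|^2\le\frac{CA^2}\Delta\,\one\{t\in I_j\}\,\one\{|X(t)-y|<2R\ell\}.
\]
In particular $\int|H_t|^2dt\le CA^2$ surely. By Girsanov's theorem $\Lambda=\Lambda_1$, where
\[
\Lambda_t=\exp\Bigl(\int_0^tH\cdot dW-\frac12\int_0^t|H|^2\Bigr).
\]
Under system $F^0$ we have $X(t)\sim\gamma$ for $t\in I_j$. Hence $\E_0[-\log\Lambda]=\frac12\E_0\int|H|^2\le CA^2\ell^n$.

For $k\ge1$, the sure bound gives $\E_0\Lambda_t^{2k}\le e^{Ck^2A^2}$. H\"older's inequality with $k=2+\log(1/\ell)$ yields, for $t\in I_j$,
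\[
\E_0\bigl[\Lambda_t^2\,\one\{|X(t)-y|<2R\ell\}\bigr]\le e^{CkA^2}(C\ell^n)^{1-1/k}\le C\ell^n .
\]
By the It\^o isometry, $\E_0\Lambda^2=1+\int\E_0[\Lambda_t^2|H_t|^2]\,dt\le1+CA^2\ell^n$.

For separated centers, $H_t\cdot H'_t=0$. So $\Lambda\Lambda'$ is the stochastic exponential associated with the bounded process $H+H'$, and it has mean $1$.
\end{proof}

We also use the following consequence of the data-processing inequality. For probability measures $P,P'$ and an event $E$,
\begin{equation}\label{eq:kl}
\KL(P\,\|\,P')\ge P(E)\log\frac1{P'(E)}-\log2 .
\end{equation}
In the next two sections, fix a learner that uses at most $\cN$ trajectories and succeeds with probability at least $1-\delta$ on every instance.

\subsection{Proof of the estimation lower bound}\label{app:lowE}

\emph{Instances.} Take $D=[0,1]^m$ and $S_0=R_0=Z$, and let both regions be $\mathbb B$. Put $A=3\eta$ and $\ell=\eta^{1/\nu_x}$. Let $Y$ be a $4R\ell$-separated subset of the unit ball with $|Y|\ge c\ell^{-n}$.

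Let $\kappa=\ell^2/\Delta$ on the second half of every $I_j$. Under system $0$, the states at the two ends of the first half of $I_j$ are jointly Gaussian with correlation $e^{-\int\kappa}$, the integral being over that half. Make $\kappa$ so large inside each first half that the law of this pair is within $\delta/(2\cN)$ of $\gamma\otimes\gamma$ in total variation.

We use system $0$ and the systems $F_{\vartheta,j}$ with centers $y\in Y$. For small $\eta$, all of them satisfy $s,r\ge1-\frac12\min(\varepsilon,\xi)-C\eta\ge1-\min(\varepsilon,\xi)$. By Lemma~\ref{lem:realize}, they are instances once $B\ge B_0$.

\emph{A rarely visited cell.} We may suppose that each round generates a whole path on $[0,1]$, of which the learner sees the requested part. Let $P_0$ be the law of these paths and of the learner's randomness under system $0$. A round \emph{visits} $(\vartheta,j)$ if $\theta\in O_\vartheta$ and some measurement time lies in $I_j$. One round visits at most $\min(M,1/\Delta)$ cells, and there are at least $\Delta^{-d}$ cells. By averaging and Markov's inequality, there is a cell $(\vartheta,j)$ whose number of visits $V$ satisfies
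\[
P_0(V>\bar V)\le\tfrac14,\qquad\bar V=4\,\cN\Delta^d\min(M,1/\Delta).
\]
Fix this cell, and let $P_y$ be the law under system $F_{\vartheta,j}$ with center $y$. Consider the event
\[
E=\{V\le\bar V\}\cap\bigl\{|\hat p(\vartheta,t_j,y)-\gamma(y)|\le\eta\text{ for all }y\in Y\bigr\}.
\]
Success forces $\Gamma=Z$, so $P_0(E)\ge\frac34-\delta\ge\frac12$. Under $P_y$ the true value at $(\vartheta,t_j,y)$ is $\gamma(y)+3\eta$, so $P_y(E)\le\delta$.

\emph{Rounds that do not visit the cell.} In such a round, the laws of the observation under the two systems are within $\delta/\cN$ in total variation. Indeed, they are equal if $\theta\notin O_\vartheta$. Otherwise the observation depends only on the path outside $I_j$, where the coefficients agree. By the Markov property, it suffices to compare the laws of the pair $(X(j\Delta),X((j+1)\Delta))$. The two systems coincide up to the midpoint of $I_j$. By Lemma~\ref{lem:realize}, the transition kernel of each system over the second half of $I_j$ maps $\gamma$ to $\gamma$. Both laws of the pair are therefore within $\delta/(2\cN)$ of $\gamma\otimes\gamma$.

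Let $P'_y$ be the law obtained by using the perturbed system in the first $\lfloor\bar V\rfloor$ visits and system $0$ in all other rounds. Couple the observations under $P_y$ and $P'_y$ round by round. Outside an event of probability $\delta$, they agree until visit number $\lfloor\bar V\rfloor+1$ is requested. That request excludes $E$, so
\[
P'_y(E)\le2\delta .
\]

\emph{Rounds that visit the cell.} The likelihood ratio $\cL_y=dP'_y/dP_0$ is a product of at most $\bar V$ factors of the kind in Lemma~\ref{lem:info}. Conditioning on the past round by round gives
\[
\KL(P_0\,\|\,P'_y)\le\chi\bar V,\qquad\E_0\cL_y^2\le e^{\chi\bar V},\qquad\E_0[\cL_y\cL_{y'}]=1\quad(y\ne y').
\]
By \eqref{eq:kl}, the first bound implies $2\chi\bar V\ge\log\frac1{8\delta}$. By the other two, the average $\bar\cL$ of the $\cL_y$ has variance at most $e^{\chi\bar V}/|Y|$. Therefore
\[
\tfrac14\le\tfrac12-2\delta\le\E_0\bigl[(1-\bar\cL)\one_E\bigr]\le\bigl(e^{\chi\bar V}/|Y|\bigr)^{1/2},
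\]
that is, $\chi\bar V\ge\log(|Y|/16)$. Adding the two inequalities gives, for small $\eta$,
\[
3\chi\bar V\ge\log\frac{|Y|}{128\,\delta}\ge c\log\frac1{\eta\delta}.
\]
Since $\chi\le C\eta^{2+n/\nu_x}$ and $\Delta\asymp\eta^{1/\nu_z}$, this is $\cN\ge c\,\mathsf E_M(\eta)\log\frac1{\eta\delta}$.\qed

\subsection{Proof of the certification lower bound}\label{app:lowS}

We may assume $M=\infty$. Take $\ell=1$, $y=0$ and $\kappa\equiv1/\Delta$. The reset region is $\mathbb B$. The safe region is the centered ball of Gaussian mass $1-\varepsilon+\mu$. For $\mu\le\varepsilon/2$ it lies in $\mathbb B$, and its volume $V_s$ satisfies $1-\varepsilon\le V_s\le|\mathbb B|$. Put $A=2\mu/V_s$. If $\mu$ and $\|F\|_\infty$ are small, system $F$ has
\begin{equation}\label{eq:levels}
s=1-\varepsilon+\mu\,(1+2F/A),\qquad r\ge1-\xi+\mu .
\end{equation}

We first build an instance whose feasible set is a comb, with one tooth at each point of $\Theta$. The learner will have to extend the horizon along each tooth separately.

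\begin{lemma}[Comb]\label{lem:comb}
For small $\mu$ there are a compact set $D\supset\Theta$, a set $S_0=R_0\subset D\times\{0\}$ and a function $F^0$ such that:
\begin{enumerate}
\item[\textup{(a)}] $F^0$ vanishes for $t\notin(0,\frac12)$, $\|F^0\|_{H^\nu}\le C$, and $\|F^0\|_\infty\to0$ as $\mu\to0$;
\item[\textup{(b)}] under system $F^0$, $\Theta\times[0,1]\subset\cR_\mu$;
\item[\textup{(c)}] if some coordinate of $\theta\in D$ is farther than $\Delta/4$ from $\Delta\Z$, then $F^0(\theta,t)\le-A$ for some $t<\frac12$.
\end{enumerate}
If $\nu\ge m+3$, one can take $D=[0,1]^m$ and $S_0=\{(0,0)\}$.
\end{lemma}

\begin{proof}
In general, take $D=\Theta$, $S_0=\Theta\times\{0\}$ and $F^0=0$. Condition (c) is then vacuous.

Now let $\nu\ge m+3$ and $N=\lceil\Delta^{-1/2}\rceil\ge2$. Divide $(0,\frac12)$ into $mN$ equal intervals, indexed by $1\le i\le m$ and $0\le k<N$. Inside each, place a rescaled copy $\varphi_{i,k}$ of a fixed smooth nonnegative bump with maximum $1$. Set
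\[
F^0(\theta,t)=2AN^2\,\Xi(\theta,t)\sum_{i,k}\varphi_{i,k}(t)\Bigl[\sin^2\Bigl(\frac\pi N\Bigl(\frac{\theta_i}\Delta-k-\frac12\Bigr)\Bigr)-\sin^2\frac\pi{2N}\Bigr].
\]
At each time at most one term is nonzero. Since $1/(N\Delta)\le N$, the derivatives of any order $l\le q$ are bounded by $CAN^{2+l}$. Interpolating between integer orders gives
\[
\|F^0\|_{H^\nu}\le CAN^{2+\nu}\le C\Delta^{\nu_z-1-\nu/2}=C\Delta^{(\nu-m-3)/2}\le C .
\]
Also $\|F^0\|_\infty\le C\Delta^{\nu_z-1}\to0$. This proves (a).

If $\theta\in\Theta$, then $\theta_i/\Delta-k-\frac12$ is at distance at least $\frac12$ from $N\Z$, so every bracket is nonnegative. By \eqref{eq:levels}, the connected set $(D\times\{0\})\cup(\Theta\times[0,1])$ lies in $\cF_\mu$. This proves (b).

In case (c), there are $i$ and $k$ such that $\theta_i/\Delta-k-\frac12$ is within $\frac14$ of $N\Z$. The corresponding bracket is at most
\[
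\sin^2\frac\pi{4N}-\sin^2\frac\pi{2N}=-\sin\frac\pi{4N}\,\sin\frac{3\pi}{4N}\le-\frac3{4N^2}.
\]
At a time where $\varphi_{i,k}=1$, we get $F^0\le-\frac32A$.
\end{proof}

Fix $\vartheta\in\Theta$ and $j$ with $j\Delta\ge\frac12$. We compare system $F^0$ with system $F^0-F_{\vartheta,j}$. By Lemmas~\ref{lem:realize} and~\ref{lem:comb}, both are instances once $B\ge B_0$, and the learner is given the same data in both. Under the second system, every pair in
\[
U=\{(\theta,T)\in Z:\ \theta\in O_\vartheta,\ T\ge t_j\}
\]
is unsafe. Indeed, if $|\theta-\vartheta|_\infty\le\Delta/4$, then $s(\theta,t_j)=1-\varepsilon-\mu$ by \eqref{eq:levels}. Otherwise (c) gives a time $t<\frac12$ with $s(\theta,t)\le1-\varepsilon-\mu$.

Run the learner until it terminates or first requests a pair in $U$; that request is not carried out. Let $P$ and $P'$ be the laws of this stopped record under the two systems. Let $E$ be the event that the learner requests a pair in $U$ or returns a set containing $(\vartheta,1)$. By (b) and (C), $P(E)\ge1-\delta$. By (S), $P'(E)\le\delta$.

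An executed round has the same law under both systems unless $\theta\in O_\vartheta$ and $j\Delta<T<t_j$. Let $V_{\vartheta,j}$ count the rounds with $\theta\in O_\vartheta$ and $T\in I_j$ in the unstopped run, and let $\E_0$ refer to system $F^0$. The chain rule, Lemma~\ref{lem:info} and \eqref{eq:kl} give
\[
C\mu^2\,\E_0V_{\vartheta,j}\ge\KL(P\,\|\,P')\ge(1-\delta)\log\frac1\delta-\log2\ge\frac12\log\frac1\delta ,
\]
where the last step uses $\delta\le\frac18$. Each round is counted in at most one $V_{\vartheta,j}$, and there are at least $c\Delta^{-d}$ choices of $(\vartheta,j)$. Summing over them yields
\[
\cN\ge c\,\mu^{-2}\Delta^{-d}\log\frac1\delta\ge c\,\mathsf S(\mu)\log\frac1\delta .
\]
This completes the proof of Theorem~\ref{th:lower}.\qed

\end{document}
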